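\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{\emph{Step #1:}}}

\begin{document}

\title{When is complete information optimal in a linear quadratic differential game of backward stochastic differential equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare all information structures, that is, all pairs of sub-filtrations, in the backward linear quadratic game of Wang, Xiao and Xiong. We assume deterministic continuous coefficients, nonvanishing control coefficients, a generator free of $z$, and proportional state weights. Fix a weighted sum of the two equilibrium costs. Either complete information minimizes it for every terminal value, or it does so for no nonconstant Lipschitz function of the terminal Brownian position. A test by ordinary differential equations decides which case occurs. With constant coefficients, the first case holds exactly up to a positive finite horizon, and on long horizons both players gain from suitably biased observations. We also find games with identical players in which an asymmetric structure is strictly better for both than every symmetric one.
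\end{abstract}

\section{Introduction}

The outcome of a stochastic differential game depends on what each player knows. For games whose state solves a backward stochastic differential equation (BSDE), Wang and Yu \cite{WY10,WY12} characterized Nash equilibria under complete and partial information. Wang, Xiao and Xiong \cite{WXX} formulated the linear quadratic (LQ) game in which the players have different filtrations. They motivated it by the advantage of a better informed investor, and treated three particular information structures. Later work on backward games, such as \cite{Zhang,ZS}, also takes the filtrations as given. We ask which filtrations the players should want. Is complete information the best of all structures? Can asymmetric information be better for both players than any symmetric information?

We answer both questions under the assumptions (H1) and (H2) of Section \ref{PF}. Their main restrictions are deterministic coefficients, a generator free of $z$, and proportional state weights.
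\begin{itemize}
\item The difference in cost between any structure and complete information is an explicit quadratic form in the filtering errors. The form does not depend on the terminal value (Theorem \ref{identity}).
\item Complete information minimizes a given weighted cost for all terminal values if and only if a test by ordinary differential equations (ODEs) is passed. Otherwise it fails to do so for every nonconstant Lipschitz function of the terminal Brownian position (Theorem \ref{criterion} and Proposition \ref{test}).
\item With constant coefficients the test is passed exactly up to a critical horizon $T^*\in(0,\infty)$. On long horizons, and for these Lipschitz terminal values, both players can gain from less information (Theorem \ref{horizon}).
\item For the same terminal values and an explicit range of constant coefficients and horizons, two identical players strictly prefer some asymmetric structure to every symmetric one (Theorem \ref{asym}).
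\end{itemize}

That information can hurt a player is classical \cite{BH}. Our approach is closest to static information design \cite{BM,MU1,SY}. From that literature, and especially from the dual certificates of \cite{SY}, we take the idea of bounding a cost over all structures by means of the orthogonality relations of equilibrium. Private signals are known to outperform public ones in some static models \cite{MU2}. Dynamic disclosure is studied in \cite{Ely}, and in continuous time for parametrized signals in \cite{ABCC}. Gu and Zhang \cite{GZ} develop dynamic programming for the choice of one filtration, under a strengthened immersion hypothesis. Here there are two strategic players and the filtrations need be neither immersed nor Gaussian. We know of no earlier necessary and sufficient condition of this generality for a differential game. The loss of optimality that we find is a dynamic effect; see Remark \ref{static}.

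Section 2 formulates the problem and isolates the part of the costs that depends on information. Section 3 proves the results and computes examples, and Section 4 concludes. The Appendix constructs the observation processes that improve on complete information.

\section{Problem formulation and equilibrium points}

Let $w=(w_1,w_2)$ be a standard Brownian motion on $[0,T]$ with augmented natural filtration $(\F_t)$. An \emph{information structure} is a pair $\mathbb G=((\G^1_t),(\G^2_t))$ of sub-filtrations of $(\F_t)$ satisfying the usual conditions. It is \emph{symmetric} if the two filtrations coincide, and \emph{complete} if both equal $(\F_t)$. Adapted processes are taken progressively measurable, and filters are optional projections. We write $\mathcal H$ for the space of real $\F_t$-adapted processes in $L^2(dt\times d\mathbb P)$. The time variable is often suppressed.

\subsection{An economic example}

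Two partners share a random liability $\xi$ due at time $T$ and contribute to it at rates $v_1$ and $v_2$. With interest rate $r$, the present value of the unfunded part is
\[
y(t)=\E\Big[e^{-r(T-t)}\xi-\int_t^Te^{-r(s-t)}(v_1+v_2)(s)\,ds\,\Big|\,\F_t\Big].
\]
Both partners dislike a large $|y|$, but each pays only for his own contributions and so relies partly on the other. An actuary knows $\F_t$ and decides what to report to whom. The question is whether she should report everything to both.

\subsection{Problem formulation}\label{PF}

As in \cite{WXX}, player $i$ chooses a square-integrable $\G^i_t$-adapted control $v_i$. The state and the costs are
\begin{gather*}
-dy=(ay+b_1v_1+b_2v_2+c)\,dt-z\cdot dw,\qquad y(T)=\xi\in L^2(\F_T),\\
\mathcal J_i=\frac12\E\Big\{\int_0^T\big[l_i(y-k_i)^2+m_i(v_i-n_i)^2\big]dt+r_i(y(0)-h_i)^2\Big\}.
\end{gather*}
A Nash equilibrium point is a pair of such controls, each minimizing its owner's cost given the other. Two assumptions are in force throughout.
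\begin{description}
\item[(H1).] The generator does not depend on $z$, as displayed. The functions $a,b_i,c,k_i,l_i,m_i,n_i$ are deterministic and continuous, with $b_i\ne0$ and $m_i>0$ on $[0,T]$. The numbers $r_i\ge0$ and $h_i$ are constants.
\item[(H2).] $l_i=\nu_il$ for constants $\nu_1,\nu_2>0$ and a positive function $l$.
\end{description}
The first requirement is $f_1=f_2=0$ in the notation of \cite{WXX}, as in Theorem 3.3 there. Their condition $b_1^2/m_1=b_2^2/m_2$ is not needed. Assumption (H2) holds whenever $l_1$ and $l_2$ are positive constants.

Fix weights $\omega_1,\omega_2\ge0$ with $\omega_1+\omega_2=1$, and put
\[
p_i=\nu_ib_i^2/m_i,\qquad p=p_1+p_2,\qquad q=\omega_1p_1+\omega_2p_2 .
\]
\textbf{Problem (ID).} Minimize the equilibrium value of $\omega_1\nu_1^{-1}\mathcal J_1+\omega_2\nu_2^{-1}\mathcal J_2$ over a class $\C$ of information structures.

Up to a factor, this covers every nonzero nonnegative combination of the costs, including the cost of a single player. We consider three classes, and attach a subspace $S\subseteq\R^2$ to each.
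\begin{itemize}
\item[(i)] $\C_{\rm sym}$ consists of the symmetric structures, and $S=\{\rho:\rho_1=\rho_2\}$.
\item[(ii)] $\C_{\rm ins}$ consists of those with an insider, $\G^1_t=\F_t$, and $S=\{\rho:\rho_1=0\}$.
\item[(iii)] $\C_{\rm all}$ consists of all structures, and $S=\R^2$.
\end{itemize}
They contain the structures (i), (ii) and (iii) of \cite{WXX}, respectively, and each contains the complete structure. We call $\xi$ \emph{regular} if $\xi=\Psi(w(T))$ for a nonconstant Lipschitz function $\Psi:\R^2\to\R$.

\subsection{Nash equilibrium point}

The next proposition is preparatory. Its existence argument is the usual Hilbert space argument for quadratic teams and potential games \cite{Radner,Ui}.

\begin{proposition}\label{reduction}
For every $\mathbb G$ the game has exactly one Nash equilibrium point. Its costs are
\[
\mathcal J_i=\bar{\mathcal J}_i+\frac{\nu_i}2V_i(\mathbb G),\qquad V_i(\mathbb G)=\E\int_0^T(lY^2+p_ie_i^2)\,dt ,
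\]
where $\bar{\mathcal J}_i$ does not depend on $\mathbb G$, and $(Y,z,X)$ is the unique solution of
\begin{equation}\label{sys}
\left\{\begin{aligned}
dY&=(-aY+p_1e_1+p_2e_2)\,dt+z\cdot dw,& Y(T)&=\xi-\E\xi,\\
dX&=(aX+lY)\,dt,& X(0)&=0,\\
e_i(t)&=\E[X(t)\,|\,\G^i_t].
\end{aligned}\right.
\end{equation}
\end{proposition}

\emph{Proof.} \step1 Removing the means.

Let $dx_i=[ax_i-l_i(y-k_i)]dt$ with $x_i(0)=-r_i(y(0)-h_i)$. The cost $\mathcal J_i$ is convex in $v_i$, and its derivative in a direction $v$ is $\E\int_0^T[m_i(v_i-n_i)-b_ix_i]v\,dt$. Hence, as in \cite[Proposition 2.1]{WXX}, $(u_1,u_2)$ is an equilibrium if and only if $u_i=n_i+m_i^{-1}b_i\E[x_i|\G^i_t]$ for $i=1,2$.

The means $(\E y,\E x_1,\E x_2)$ then solve a linear boundary value problem in which $\mathbb G$ does not appear. In its homogeneous version, $(\E y,-\E x_1,-\E x_2)$ starts from $y(0)(1,r_1,r_2)$ and solves a linear ODE with nonnegative off-diagonal coefficients. So $\E y(T)$ is a positive multiple of $y(0)$, and the boundary value problem is uniquely solvable.

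Put $Y=y-\E y$. Since $y(0)$ is deterministic, (H2) gives $x_i-\E x_i=-\nu_iX$ and $b_i(u_i-\E u_i)=-p_ie_i$. This yields \eqref{sys} and the splitting of the costs. Conversely, a solution of \eqref{sys} has zero mean by the same ODE argument, and adding back the means gives an equilibrium.

\step2 Solving \eqref{sys}.

Define on $\mathcal H$ the operator $L$ and its adjoint by
\[
(Lv)(t)=\E\Big[\int_t^Te^{\int_t^sa}v(s)\,ds\,\Big|\,\F_t\Big],\qquad (L^*v)(t)=\int_0^te^{\int_s^ta}v(s)\,ds .
\]
Let $K=L^*lL$. The first two lines of \eqref{sys} say that $X=X^\xi-K(p_1e_1+p_2e_2)$, where $X^\xi$ corresponds to $e=0$. Give $\mathcal H^2$ the inner product $\sum_i\E\int_0^Tp_ie_ie_i'\,dt$, and put
\[
(\A e)_i=e_i+K(p_1e_1+p_2e_2).
\]
The operator $\A$ is bounded and self-adjoint, and $\langle\A e,e\rangle\ge\|e\|^2$. Let $(\Pi e)_i(t)=\E[e_i(t)|\G^i_t]$, which defines an orthogonal projection. System \eqref{sys} asks for $e\in\Pi\mathcal H^2$ with $\Pi[(X^\xi,X^\xi)-\A e]=0$. The Lax--Milgram theorem gives exactly one solution. \hfill$\Box$

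\medskip
Problem (ID) is thus the minimization of $V=\omega_1V_1+\omega_2V_2$. A superscript $\circ$ will refer to complete information, so that $e^\circ=(X^\circ,X^\circ)$ and $\A e^\circ=(X^\xi,X^\xi)$. The \emph{filtering errors}
\[
R_i=X-e_i
\]
have mean zero, and $R=(R_1,R_2)=\A(e^\circ-e)$ is $S$-valued when $\mathbb G\in\C$.

We record a stability estimate. For any $e'\in\Pi\mathcal H^2$ put $R'=\A(e^\circ-e')$. Since $\Pi R=0$, we have $\|e-e'\|^2\le\langle R'-R,e-e'\rangle=\langle\Pi R',e-e'\rangle$. Therefore
\begin{equation}\label{stab}
\|R-R'\|\le\|\A\|\,\|\Pi R'\| .
\end{equation}

\section{Comparison of information structures}

\subsection{The cost of filtering errors}

Introduce the ODEs
\begin{equation}\label{odes}
\left\{\begin{aligned}
\dot\Sigma&=l\Sigma^2-2a\Sigma-p,&\Sigma(T)&=0,\\
\dot D&=2\gamma D-(p-q),&D(T)&=0,
\end{aligned}\right.
\qquad\text{where }\gamma=l\Sigma-a .
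\end{equation}
The first is a standard Riccati equation and has a nonnegative solution on $[0,T]$. Since $p-q\ge\min(p_1,p_2)>0$, we have $D>0$ on $[0,T)$. Set
\[
\beta=2lD,\qquad B(t)=\int_t^T\beta\,ds,\qquad\lambda_i=2-\omega_i-B,\qquad\Gamma(t)=e^{-\int_t^T\gamma},
\]
and let $M(t)=\E[\xi|\F_t]-\E\xi$. For $R\in\mathcal H^2$ define
\begin{gather}
\zeta_i(t)=\E\Big[\int_t^Te^{-\int_t^s\gamma}p_i(s)R_i(s)\,ds\,\Big|\,\F_t\Big],\label{zeta}\\
F(t,R,\zeta)=\sum_{i=1}^2\big(\lambda_ip_iR_i^2-2\beta R_i\zeta_i\big)-l(1-B)(\zeta_1+\zeta_2)^2,\qquad
\mathcal Q(R)=\E\int_0^TF\,dt .\nonumber
\end{gather}
Then $\mathcal Q$ is a bounded quadratic form on $\mathcal H^2$. It depends on neither $\xi$ nor $\mathbb G$.

\begin{theorem}\label{identity}
Under (H1) and (H2), for every $\xi$ and every information structure $\mathbb G$ with filtering errors $R$,
\[
V(\mathbb G)=V^\circ+\mathcal Q(R),\qquad V^\circ=\int_0^Tl(1-B)\Gamma^2\,\E M^2\,dt .
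\]
\end{theorem}

\emph{Proof.} Write $\bar R=p_1R_1+p_2R_2$ and $\bar\zeta=\zeta_1+\zeta_2$.

\step1 Decoupling.

Following the method of Lim and Zhou \cite{LZ}, put $\phi=Y+\Sigma X$. By \eqref{sys} and \eqref{odes},
\begin{equation}\label{dec}
dX=(-\gamma X+l\phi)\,dt,\qquad d\phi=(\gamma\phi-\bar R)\,dt+z\cdot dw,\qquad\phi(T)=M(T).
\end{equation}
Thus $\phi=\Gamma M+\bar\zeta$, and $\bar\zeta$ has drift $\gamma\bar\zeta-\bar R$. The process $X$ has finite variation and a square-integrable supremum, so It\^o's formula gives
\begin{equation}\label{prod}
\frac d{dt}\E[X\phi]=\E[l\phi^2-X\bar R],\qquad
\frac d{dt}\E[X\bar\zeta]=\E[l\phi\bar\zeta-X\bar R].
\end{equation}

\step2 Integration by parts.

Since $\E e_i^2=\E X^2-\E R_i^2$, we have $V=\E\int_0^T(lY^2+qX^2-\sum_i\omega_ip_iR_i^2)\,dt$. By \eqref{odes},
\[
\frac d{dt}(\Sigma-D)=2\gamma(\Sigma-D)-l\Sigma^2-q .
\]
Together with \eqref{dec} this gives
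\[
lY^2+qX^2+\frac d{dt}\big[(\Sigma-D)X^2\big]=l\phi^2-\beta X\phi .
\]
The functions $(\Sigma-D)X^2$, $B\,\E[X\phi]$ and $(1-B)\E[X\bar\zeta]$ all vanish at $0$ and at $T$. For the last two, \eqref{prod} therefore yields
\begin{align*}
\E\int_0^T\beta X\phi\,dt&=\E\int_0^TB(l\phi^2-X\bar R)\,dt,\\
\E\int_0^Tl(1-B)\phi\bar\zeta\,dt&=\E\int_0^T\big[(1-B)X\bar R-\beta X\bar\zeta\big]dt .
\end{align*}
The first of these shows that
\[
V=\E\int_0^T\Big[l(1-B)\phi^2+BX\bar R-\sum_i\omega_ip_iR_i^2\Big]dt .
\]
Taking $R=0$ gives the formula for $V^\circ$. Now insert $\phi^2=\Gamma^2M^2+2\phi\bar\zeta-\bar\zeta^2$ and use the second:
\begin{equation}\label{almost}
V-V^\circ=\E\int_0^T\Big[(2-B)X\bar R-2\beta X\bar\zeta-\sum_i\omega_ip_iR_i^2-l(1-B)\bar\zeta^2\Big]dt .
\end{equation}

\step3 Orthogonality.

For $s\ge t$, the variable $e_i(t)$ is $\G^i_s$-measurable and hence orthogonal to $R_i(s)$. So $\E[X(t)R_i(s)]=\E[R_i(t)R_i(s)]$. It follows that $\E[XR_i]=\E R_i^2$ and, by \eqref{zeta}, that $\E[X\zeta_i]=\E[R_i\zeta_i]$. Substituting both into \eqref{almost} proves the theorem. \hfill$\Box$

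\begin{remark}
We do not use the relations $x_i=\alpha_iy+\beta_i$ with deterministic coefficients that appear in \cite{WXX}. Under (H1) the process $x_i$ has finite variation, so such a relation forces $z=0$ wherever $\alpha_i\neq0$.
\end{remark}

\subsection{A necessary and sufficient condition}

For a deterministic $\rho\in L^2(\tau,T;\R^2)$, put
\[
Q_\tau(\rho)=\int_\tau^TF(t,\rho,\zeta)\,dt,\qquad\text{where }\dot\zeta_i=\gamma\zeta_i-p_i\rho_i,\quad\zeta_i(T)=0 .
\]
One may read $Q_\tau(\rho)$ as the cost of errors with time profile $\rho$ about a shock occurring at time $\tau$. Filtering errors are determined in equilibrium and cannot simply be prescribed. The next lemma, proved in the Appendix, shows that every profile can nevertheless be imitated on a small scale.

\begin{lemma}\label{realize}
Let $\xi$ be regular, let $\C$ be one of the three classes, and let $\tau\in(0,T)$ and $\rho\in L^2(\tau,T;S)$. There are structures $\mathbb G_n\in\C$ and numbers $\varepsilon_n>0$ such that, simultaneously for all weights $\omega$,
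\[
\varepsilon_n^{-2}\big(V(\mathbb G_n)-V^\circ\big)\longrightarrow Q_\tau(\rho).
\]
\end{lemma}

\begin{theorem}\label{criterion}
Assume (H1) and (H2), and fix $\omega$ and one of the three classes $\C$. The following are equivalent.
\begin{itemize}
\item[(a)] Complete information is optimal in $\C$ for every $\xi\in L^2(\F_T)$.
\item[(b)] Complete information is optimal in $\C$ for at least one regular $\xi$.
\item[(c)] $Q_\tau\ge0$ on $L^2(\tau,T;S)$ for every $\tau\in(0,T)$.
\end{itemize}
\end{theorem}

\emph{Proof.} Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{realize}. Assume (c). By Theorem \ref{identity}, it suffices to show that $\mathcal Q(R)\ge0$ for every $S$-valued $R\in\mathcal H^2$ with mean zero.

Consider finite sums $R(t)=\sum_n\rho^n(t)\E[\chi_n|\F_t]$, with $\rho^n\in L^2(0,T;S)$ and centered $\chi_n\in L^2(\F_T)$. They are dense among the processes in question. Indeed, sums $\sum_n\rho^n(t)\chi_n$ approximate any such process, and conditioning on $\F_t$ is a contraction. Write $\chi_n=\sum_j\int_0^T\vartheta_n^j\,dw_j$. Then $\zeta(t)=\sum_n\zeta^n(t)\E[\chi_n|\F_t]$, where $\zeta^n$ is the deterministic function associated with $\rho^n$. The It\^o isometry and Fubini's theorem give
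\[
\mathcal Q(R)=\sum_{j=1}^2\int_0^T\E\,Q_\tau\Big(\sum_n\vartheta_n^j(\tau)\rho^n\Big)d\tau\ge0 .
\]
Continuity of $\mathcal Q$ finishes the proof. \hfill$\Box$

\medskip
Condition (c) can be checked by a variant of the classical Legendre and Jacobi conditions. First note that, for $\alpha\in\R^2$ and $\delta\downarrow0$,
\begin{equation}\label{spike}
Q_\tau(\alpha1_{[\tau,\tau+\delta]})=\delta\sum_i\lambda_i(\tau)p_i(\tau)\alpha_i^2+o(\delta).
\end{equation}
Where $\lambda_1,\lambda_2>0$, define the matrices
\[
A={\rm diag}\Big(\gamma-\frac\beta{\lambda_i}\Big),\qquad
N={\rm diag}\Big(\frac{p_i}{\lambda_i}\Big),\qquad
C={\rm diag}\Big(\frac{\beta^2}{\lambda_ip_i}\Big)+l(1-B)\begin{pmatrix}1&1\\1&1\end{pmatrix},
\]
and consider the linear system
\begin{equation}\label{jacobi}
\dot U=AU-NP,\qquad\dot P=CU-AP,\qquad U(T)=0,\quad P(T)=I .
\end{equation}

\begin{proposition}\label{test}
For $\C_{\rm all}$, condition (c) holds if and only if, on $(0,T]$, both $\lambda_i$ are positive and the symmetric matrix $\Theta=P^\top U$ is positive semidefinite.
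\end{proposition}

\emph{Proof.} By \eqref{spike}, (c) implies $\lambda_i\ge0$ on $(0,T)$. Since $\lambda_i$ is strictly increasing, it is then positive on $(0,T]$. So we may assume this positivity in both directions. The invertible substitution $v_i=p_i\rho_i-\beta\zeta_i/\lambda_i$ gives
\[
Q_\tau=\int_\tau^T\big(v^\top N^{-1}v-\zeta^\top C\zeta\big)dt,\qquad\dot\zeta=A\zeta-v,\quad\zeta(T)=0 .
\]
By \eqref{jacobi}, $\dot\Theta=U^\top CU-P^\top NP$ and $\Theta(T)=0$, so $\Theta$ is symmetric. The choice $\zeta=U\alpha$, $v=NP\alpha$ gives $Q_\tau=\alpha^\top\Theta(\tau)\alpha$. This proves necessity.

Conversely, let $\Theta\ge0$ on $(0,T]$. Suppose that $U(t)\alpha=0$ for some $t\in(0,T)$ and $\alpha\ne0$. Then $P(t)\alpha\ne0$ by uniqueness for \eqref{jacobi}. So $\alpha^\top\Theta\alpha$ vanishes at $t$ with negative derivative, which is impossible. Hence $H=PU^{-1}=(U^{-1})^\top\Theta U^{-1}$ is defined and positive semidefinite on $(0,T)$. It satisfies $\dot H=C-AH-HA+HNH$. If $\rho$ vanishes near $T$, differentiating $\zeta^\top H\zeta$ gives
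\[
Q_\tau=\zeta(\tau)^\top H(\tau)\zeta(\tau)+\int_\tau^T\big|N^{-1/2}v-N^{1/2}H\zeta\big|^2dt\ge0 .
\]
Such $\rho$ are dense, and (c) follows. \hfill$\Box$

\begin{remark}
The same proof gives scalar tests for the smaller classes. For $\C_{\rm ins}$, keep only the index $i=2$. For $\C_{\rm sym}$, when $q/p$ is constant, use a single index with $p$ and $2-q/p-B$ in place of $p_i$ and $\lambda_i$. In $\C_{\rm ins}$, the weight $\omega=(1,0)$ tests whether the insider should disclose everything, and $\omega=(0,1)$ tests whether the other player should want to know everything.
\end{remark}

\subsection{Constant coefficients}

In this subsection $a,b_i,l_i,m_i$ are constants satisfying (H1), with $l_i>0$. The remaining data play no role, by Proposition \ref{reduction}. Put $\kappa=\sqrt{a^2+lp}$. From \eqref{odes},
\begin{equation}\label{gamma}
\dot\gamma=\gamma^2-\kappa^2,\qquad\gamma(T)=-a,\qquad\text{so that}\quad-a\le\gamma\le\kappa .
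\end{equation}
Consequently,
\begin{equation}\label{Dlow}
D(t)=(p-q)\int_t^Te^{-2\int_t^s\gamma}\,ds\ \ge\ (p-q)\frac{1-e^{-2\kappa(T-t)}}{2\kappa}.
\end{equation}

\begin{theorem}\label{horizon}
Let the coefficients be constant as above, and let $\C$ be one of the three classes.
\begin{itemize}
\item[(i)] For every $\omega$ there is $T^*\in(0,\infty)$ with the following property. If $T\le T^*$, complete information is optimal in $\C$ for every $\xi$. If $T>T^*$, it is optimal for no regular $\xi$.
\item[(ii)] If $\xi$ is regular and
\begin{equation}\label{long}
T>\frac{2\kappa}{\min_i(l_ib_i^2/m_i)}+\frac1{2\kappa},
\end{equation}
then some $\mathbb G\in\C$ gives both players strictly smaller costs than complete information.
\end{itemize}
\end{theorem}

\emph{Proof.} We begin with (ii). Since $lp_i=l_ib_i^2/m_i$, \eqref{Dlow} and \eqref{long} give, for every $\omega$,
\[
B(0)\ge\frac{l(p-q)}\kappa\Big(T-\frac1{2\kappa}\Big)>2 .
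\]
Choose $\tau>0$ so small that $\lambda_1(\tau),\lambda_2(\tau)<0$ for both $\omega=(1,0)$ and $\omega=(0,1)$. By \eqref{spike}, a single $S$-valued profile makes $Q_\tau$ negative for both weights. Lemma \ref{realize} then gives $V_i(\mathbb G_n)<V_i^\circ$ for $i=1,2$ and large $n$.

For (i), all coefficients of $F$ are functions of $T-t$. Up to a time shift, $Q_\tau$ therefore depends only on the length $T-\tau$. Let $T^*$ be the infimum of the lengths for which it takes a negative value on an $S$-valued profile. The argument for (ii) shows that $T^*<\infty$. For short lengths we have $\lambda_i\ge1/2$ and $\|\zeta\|_{L^2}=O(T-\tau)\|\rho\|_{L^2}$, so $Q_\tau\ge0$. Hence $T^*>0$. Condition (c) holds exactly when $T\le T^*$, and Theorem \ref{criterion} applies. \hfill$\Box$

\begin{remark}\label{static}
Part (ii) fails in the one-period version of the game, where $Y=\xi-\sum_ip_ie_i$, $e_i=\E[Y|\G^i]$ and $V_i=\E[Y^2+p_ie_i^2]$. Take $\omega=(\frac12,\frac12)$ and $R_i=Y-e_i$. From $\xi=(1+p)Y-\bar R$, $\E[YR_i]=\E R_i^2$ and $\bar R^2\le p\sum_ip_iR_i^2$, one obtains
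\[
V-V^\circ\ge\frac12\Big[\Big(\frac{2+p}{1+p}\Big)^2-1\Big]\sum_ip_i\E R_i^2\ge0 .
\]
\end{remark}

We turn to the second question. The last term of $F$ vanishes when identical players make opposite errors, and it penalizes common errors wherever $B>1$. This can make asymmetry strictly useful.

\begin{theorem}\label{asym}
Assume (H1) with $a=-1$, $b_i=m_i=1$ and constant $l_1=l_2=l\in(0,1/20]$. There is a nondegenerate interval of horizons $T$ for which the following hold.
\begin{itemize}
\item[(i)] For every $\xi$, complete information is the best symmetric structure for each player.
\item[(ii)] For every regular $\xi$, some asymmetric structure gives each player a strictly smaller cost than every symmetric structure.
\end{itemize}
\end{theorem}

\emph{Proof.} Take $\nu_i=1$. Then $p_i=p-q=1$, so $D$ and $B$ do not depend on $\omega$. By \eqref{gamma} and \eqref{Dlow}, we have $1\le\gamma\le\kappa\le\sqrt{1.1}$ and $0\le2D\le1$.

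\step1 Choice of the horizon.

Put $\mu=(3/2-B)/l$. Then $\dot\mu=2D$ and $\mu(T)=3/(2l)\ge30$. As a function of $T$, the value $\mu_0=\mu(0)$ decreases continuously and strictly from $3/(2l)$ to $-\infty$. We take the horizons for which
\[
0.41\le\mu_0\le0.45 .
\]
They form a nondegenerate interval, and they exceed $29$ because $\dot\mu\le1$.

Consider profiles $(\rho,\pm\rho)$ with $\rho$ scalar, and let $\dot\zeta=\gamma\zeta-\rho$, $\zeta(T)=0$. The corresponding integrands $F^\pm$ do not depend on $\omega$, and
\[
\frac{F^-}{2l}=\mu\rho^2-4D\rho\zeta,\qquad
\frac{F^+}{2l}=\mu\rho^2-4D\rho\zeta+(1-2l\mu)\zeta^2 .
\]

\step2 Common errors do not help.

Put $\sigma=\mu-\mu_0\ge0$ and $\delta=2D\in[0,1]$. Then
\begin{equation}\label{cert}
\frac{F^+}{2l}+\frac d{dt}\Big(\frac32\sigma\zeta^2\Big)
=\mu\rho^2-2\Big(\delta+\frac32\sigma\Big)\rho\zeta+\Big(1-2l\mu+\frac32\delta+3\gamma\sigma\Big)\zeta^2 .
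\end{equation}
Since $\gamma\ge1$ and $2l\le0.1$, the determinant of this form in $(\rho,\zeta)$ is at least
\[
0.65\,\sigma^2+(1+2.8\mu_0-1.5\delta)\,\sigma+\big[\mu_0(1+1.5\delta)-\delta^2-0.1\mu_0^2\big].
\]
The coefficient of $\sigma$ is positive. The last bracket is concave in $\delta$ and positive at $\delta=0$. At $\delta=1$ it is at least $0.025-0.02025>0$. As $\mu>0$, the right side of \eqref{cert} is therefore nonnegative. Integration gives
\[
Q_\tau(\rho,\rho)\ge3l\,\sigma(\tau)\zeta(\tau)^2\ge0 .
\]
Now (i) follows from Theorem \ref{criterion}.

\step3 Opposite errors help both players.

Take $\rho(t)=e^{-\int_0^t\gamma}$. Then $\zeta=D\rho$ and $\frac d{dt}(D\rho^2)=-\rho^2$. Integration by parts gives $\int_0^T\mu\rho^2dt=\int_0^T(\mu_0+2D^2)\rho^2dt$. Hence
\[
\frac{Q_0(\rho,-\rho)}{2l}=\int_0^T(\mu-4D^2)\rho^2dt=\int_0^T(\mu_0-2D^2)\rho^2dt .
\]
On $[0,T-3]$, \eqref{Dlow} gives $2D^2\ge(1-e^{-6})^2/2.2>0.452$. Moreover, $\rho^2>0.1$ on $[0,1]$, and $\rho(t)^2\le e^{-2t}$ everywhere. The last integral is thus at most
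\[
-0.0002+0.45\int_{26}^\infty e^{-2t}dt<0 .
\]
By continuity, $Q_\tau(\rho,-\rho)<0$ for some $\tau>0$, and this value is the same for all $\omega$. Lemma \ref{realize} provides a structure with $V_1<V_1^\circ$ and $V_2<V_2^\circ$. By (i), it is asymmetric and improves strictly on every symmetric structure. \hfill$\Box$

\subsection{Numerical examples}

With constant coefficients, differentiation and \eqref{gamma} verify the closed form
\[
B(t)=\Big(1-\frac qp\Big)\frac{\big(lp\,(T-t)+a\big)\gamma(t)+a^2}{\kappa^2}.
\]
In Theorem \ref{asym} with $l=1/20$, the horizon $T=31.48$ gives $\mu_0\approx0.429$, so it lies in the interval constructed there.

Next let $a=0$, $l=p=1$ and $p_1=\theta\in(0,1)$. Then $\gamma=\tanh(T-t)$ and $B=(1-q)(T-t)\tanh(T-t)$. For equal weights, positivity of $\lambda_i$ requires $T\tanh T\le3$. Hence $T^*<3.02$ in each class.

Lemma \ref{realize} produces only small improvements, but large ones can occur. Keep these coefficients, take $\xi=w_1(1)$, and fix $d>0$ with $T>d+1$. Let both filtrations be trivial before $T-d$ and equal to $\F_t$ from then on. Define
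\[
Z(s,\tau)=\cosh s+(T-d-\tau)\sinh s .
\]
Substitution shows that \eqref{sys} is solved by
\[
Y(t)=\int_0^{t\wedge1}\frac{Z\big((t-T+d)^+,\tau\big)}{Z(d,\tau)}\,dw_1(\tau),
\]
with $e_i=0$ before $T-d$ and $e_i=X=\dot Y$ afterwards. The interval $[0,T-d]$ contributes $O(1/T)$ to $V_1$. So, as $T\to\infty$,
\[
V_1\longrightarrow\int_0^d\frac{\sinh^2s+\theta\cosh^2s}{\sinh^2d}\,ds,
\qquad
V_1^\circ\longrightarrow\int_0^\infty\frac{1-(1-\theta)s\tanh s}{\cosh^2s}\,ds=\frac{1+\theta}2 .
\]
Choose $d>0$ with $\tanh d=(1-\theta)d$. The first limit is then $\frac12(\tanh d+\theta\coth d)$. For $\theta=1/2$ we get $d\approx1.915$, and both limiting costs fall from $0.75$ to about $0.740$. As $\theta\to0$, the first limit is asymptotic to $2\sqrt{\theta/3}$ while the second tends to $1/2$. Withholding information from both players can therefore reduce $V_1$ by an arbitrarily large factor.

\section{Concluding remarks}

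Under (H1) and (H2), the optimality of complete information among all pairs of filtrations is decided by \eqref{odes} and \eqref{jacobi}, and the answer is the same for all regular terminal values. With constant coefficients it holds only up to a finite horizon. Asymmetric information, which is a given feature of the model in \cite{WXX}, can also be something that two identical players would agree to create.

We have not determined the best structure when the test fails, and Theorem \ref{asym} establishes only the sign of the gain. Generators depending on $z$ and non-proportional state weights are not covered, since the reduction to \eqref{sys} uses both assumptions.

\section*{Appendix}

We prove Lemma \ref{realize}. The players miss a very short piece of the Brownian path, and the sign of that piece slightly biases their later observations. As in the Appendix of \cite{WXX}, a change of measure removes the drift of the observations. Functions on $[\tau,T]$ are extended by zero to $[0,T]$.

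\step1 The deviation to be induced.

For deterministic $v\in L^2(\tau,T)$ put
\[
(K_\tau v)(t)=\int_\tau^te^{\int_s^ta}l(s)(Lv)(s)\,ds .
\]
Define $\A_\tau$ on $L^2(\tau,T;\R^2)$ like $\A$, with $K_\tau$ in place of $K$. It is coercive, so we may set $\upsilon=-\A_\tau^{-1}\rho$. If $\rho_1=\rho_2$, subtracting the two components shows that $\upsilon_1=\upsilon_2$.

For $0<\varepsilon<\tau^{1/4}$ let
\[
\eta={\rm sgn}\big(w_1(\tau)-w_1(\tau-\varepsilon^4)\big).
\]
The martingale $\E[\eta|\F_t]$ is bounded by $1$, vanishes up to time $\tau-\varepsilon^4$, and equals $\eta$ from time $\tau$ on. Therefore
\begin{equation}\label{local}
\|\A(\eta\upsilon)+\eta\rho\|=O(\varepsilon^4),\qquad
\mathcal Q(\eta\rho)=Q_\tau(\rho)+O(\varepsilon^4).
\end{equation}

\step2 Choice of the bias.

We have $M(t)=\psi(t,w(t))$, where $\psi(t,x)=\E\Psi(x+w(T)-w(t))-\E\xi$. For $t<T$, the function $\psi(t,\cdot)$ is real analytic, and its gradient is bounded by the Lipschitz constant of $\Psi$. It is nonconstant, because Gaussian convolution is injective on tempered distributions. Hence $\nabla\psi(t,w(t))\ne0$ almost surely for $0<t<T$.

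By \eqref{dec}, $X^\circ=\mathcal I[M]$, where
\[
\mathcal I[\varphi](t)=\int_0^te^{-\int_s^t\gamma}\,l(s)\Gamma(s)\varphi(s)\,ds .
\]
Among adapted square-integrable processes vanishing on $[0,\tau]$, consider the map
\[
g\longmapsto\mathcal I\Big[\nabla\psi(\cdot,w)\cdot\int_0^\cdot g\,ds\Big],
\]
which sends $\R^2$-valued processes to real ones. It is a composition of bounded operators with dense range. Indeed, integration has dense range because the averages $n\int_{(t-1/n)^+}^tv\,ds$ converge to $v$. The operator $\mathcal I$ is integration composed with invertible multiplications. Finally, taking the scalar product with a bounded vector that is almost everywhere nonzero has dense range.

Fix $\delta>0$. We can thus choose bounded adapted $g_1,g_2$, vanishing on $[0,\tau]$, whose images $\upsilon_1',\upsilon_2'$ satisfy $\|\upsilon'-\upsilon\|\le\delta$. For $\C_{\rm sym}$ we take $g_1=g_2$. These choices do not depend on $\varepsilon$.

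\step3 The observations.

Let $(\G^i_t)$ be the usual augmentation of the filtration generated by
\[
W_i(t)=\int_0^t1_{\{s\notin[\tau-\varepsilon^4,\tau]\}}\,dw(s)+\varepsilon\eta\int_0^tg_i\,ds .
\]
For $\C_{\rm ins}$ replace $\G^1_t$ by $\F_t$. In each case the resulting structure belongs to $\C$.

The process $e_i'=\mathcal I[\psi(\cdot,W_i)]$ is $\G^i_t$-adapted. The omitted piece of $w$ has $L^2$ norm $O(\varepsilon^2)$. The Lipschitz bound on $\psi$ and dominated convergence, applied for each of the two values of $\eta$, give
\[
e'=e^\circ+\varepsilon\eta\upsilon'+o(\varepsilon)\quad\text{in }\mathcal H^2 .
\]
By \eqref{local}, the residual $R'=\A(e^\circ-e')$ then satisfies
\begin{equation}\label{resid}
\limsup_{\varepsilon\to0}\|\varepsilon^{-1}R'-\eta\rho\|\le\|\A\|\,\delta .
\end{equation}

\step4 The sign stays almost hidden.

Suppose that $(\G^i_t)$ is generated by $W_i$, and define $\mathbb Q$ by
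\[
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\varepsilon\int_0^T\eta g_i\cdot dw-\frac{\varepsilon^2}2\int_0^T|g_i|^2dt\Big).
\]
By Girsanov's theorem, $w+\varepsilon\int_0^\cdot\eta g_i\,ds$ is a Brownian motion under $\mathbb Q$. The sign $\eta$ is a function of its increment on $[\tau-\varepsilon^4,\tau]$, and $W_i$ is a function of its other increments. So, under $\mathbb Q$, $\eta$ is centered and independent of $W_i$. Put $\chi=\E[\eta|\G^i_t]$. Then $|\chi|\le1$, and uniformly in $t$,
\[
\E\chi^2=\E[\chi\eta]-\E_{\mathbb Q}[\chi\eta]\le\E\Big|1-\frac{d\mathbb Q}{d\mathbb P}\Big|\longrightarrow0\qquad(\varepsilon\to0).
\]
For the insider in $\C_{\rm ins}$ we have $\rho_1=0$. Hence $\|\Pi(\eta\rho)\|\to0$ in all three classes.

\step5 The equilibrium errors.

Step 4 and \eqref{resid} give $\limsup_{\varepsilon\to0}\varepsilon^{-1}\|\Pi R'\|\le\|\A\|\delta$. By \eqref{stab}, the true filtering errors satisfy
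\[
\limsup_{\varepsilon\to0}\|\varepsilon^{-1}R-\eta\rho\|\le(\|\A\|+\|\A\|^2)\,\delta .
\]
Take $\delta=1/n$, and then $\varepsilon_n\to0$ fast enough that $\|\varepsilon_n^{-1}R-\eta\rho\|\to0$. None of these choices involves $\omega$. The form $\mathcal Q$ is bounded and $\|\eta\rho\|=\|\rho\|$, so Theorem \ref{identity} and \eqref{local} give
\[
\varepsilon_n^{-2}\big(V(\mathbb G_n)-V^\circ\big)=\mathcal Q(\varepsilon_n^{-1}R)\longrightarrow Q_\tau(\rho).
\]
This proves Lemma \ref{realize}. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{ABCC} R. A\"id, O. Bonesini, G. Callegaro and L. Campi, Continuous-time persuasion by filtering, preprint, 2024.
\bibitem{BH} T. Ba\c sar and Y.-C. Ho, Informational properties of the Nash solutions of two stochastic nonzero-sum games, \emph{J. Econom. Theory} 7 (1974), 370--387.
\bibitem{BM} D. Bergemann and S. Morris, Robust predictions in games with incomplete information, \emph{Econometrica} 81 (2013), 1251--1308.
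\bibitem{Ely} J. C. Ely, Beeps, \emph{Amer. Econom. Rev.} 107 (2017), 31--53.
\bibitem{GZ} Z. Gu and J. Zhang, On information controls, arXiv:2602.07318.
\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001), 450--474.
\bibitem{MU1} M. Miyashita and T. Ui, LQG information design, arXiv:2312.09479.
\bibitem{MU2} M. Miyashita and T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.
\bibitem{Radner} R. Radner, Team decision problems, \emph{Ann. Math. Statist.} 33 (1962), 857--881.
\bibitem{SY} A. Smolin and T. Yamashita, Information design in smooth games, arXiv:2202.10883.
\bibitem{Ui} T. Ui, Bayesian potentials and information structures: team decision problems revisited, \emph{Int. J. Econ. Theory} 5 (2009), 271--291.
\bibitem{WXX} G. Wang, H. Xiao and J. Xiong, A kind of linear quadratic non-zero sum differential game of backward stochastic differential equation with asymmetric information, arXiv:1407.0430.
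\bibitem{WY10} G. Wang and Z. Yu, A Pontryagin's maximum principle for non-zero sum differential games of BSDEs with applications, \emph{IEEE Trans. Automat. Control} 55 (2010), 1742--1747.
\bibitem{WY12} G. Wang and Z. Yu, A partial information non-zero sum differential game of backward stochastic differential equations with applications, \emph{Automatica} 48 (2012), 342--352.
\bibitem{Zhang} H. Zhang, A kind of non-zero sum mixed differential game of backward stochastic differential equation, \emph{Adv. Difference Equ.} 2020, Article 37.
\bibitem{ZS} Y. Zheng and J. Shi, A Stackelberg game of backward stochastic differential equations with partial information, arXiv:1910.10299.
\end{thebibliography}

\end{document}
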